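# THE PRICE OF DROPPING THE DUAL VARIABLE: LOWER BOUNDS FOR NON-EXPANSIVE CONVEX OPTIMIZATION IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Privacy amplification by iteration asks each user to apply a non-expansive map. The projected alternating direction method (PADM) does so while passing on only a feasible primal point, with no dual variable. We determine what this design costs. Consider any method whose $n$ steps are non-expansive in the Euclidean norm and make $q$ proximal calls each. It minimizes a sum of two convex $L$-Lipschitz functions with a minimizer within distance $R$, in dimension at least a fixed polynomial in $nq$. Its *slack* is the norm of its auxiliary variables plus $1/L$ times the rise of the objective above its initial value. For root-mean-square slack at most $S\in[R/\sqrt n,R]$, we prove that the optimal worst-case final gap is $\Theta(LR^2/(qnS))$. This exceeds the classical oracle lower bound by a factor of up to $\sqrt n$. Moreover, for fixed $q$, no dual-free method of this kind has a dimension-free root-mean-square gap of $o(1/\sqrt k)$ at every step $k$. PADM with a growing penalty and a projection attains $O(1/\sqrt k)$, whereas one dual vector permits $O(1/k)$. We prove corresponding bounds for smooth objectives and, up to logarithms, for strongly convex ones. The lower bounds allow nonlinear, time-varying updates and any data-independent additive noise, including none.

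## 1 INTRODUCTION

Noisy iterations protect the data of early users when the later steps are non-expansive (Feldman et al., 2018). Cyffers et al. (2023) and Chan et al. (2024) use this principle with the alternating direction method of multipliers (ADMM) for the model

$$\min_{x,y}\{F(x)+g(y)\}\quad\text{s.t. } Ax+By=c,\tag{1}$$

where $F$ is private and $g$ is public. We take the constraint $x=y\in\mathbb R^m$, so a feasible pair is a single point $u$ with objective $\Phi(u)=F(u)+g(u)$.

ADMM carries a dual variable, and its primal iterates need not be feasible. PADM (Anonymous, n.d.) removes both features. For our constraint and penalty $\beta=1/\gamma$, its update before noise is

$$\mathcal T_\gamma(u)=\tfrac12\big(\operatorname{prox}_{\gamma F}(u)+\operatorname{prox}_{\gamma g}(u)\big).\tag{2}$$

This map is non-expansive, and every user receives a feasible point whose objective can be checked. However, the fixed point of (2) comes from a penalized version of (1), and the utility theorems of that paper measure distance to this fixed point. They leave open how fast (1) itself can be solved, by PADM or by any better method with the same properties.

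**We show that non-expansiveness, the absence of a dual variable, and accuracy at every step together force a quadratic slowdown.** The lower bounds below concern Euclidean non-expansiveness and dimension $m\geqslant C(nq)^{10}$, for $n$ users making $q$ oracle calls each. Our contributions are:

**1.** For convex Lipschitz objectives, we determine the tradeoff between final gap and slack up to constants, for all $n$, $q$ and $R/\sqrt n\leqslant S\leqslant R$. Reaching the unrestricted rate $LR/(qn)$ takes either auxiliary variables of norm $\Omega(R)$ or objective overshoot $\Omega(LR)$.

**2.** Every dual-free non-expansive method has worst-case root-mean-square gap $\Omega(LR/(q\sqrt k))$ at some step $k\in[\sqrt n,n]$. For fixed $q$, a variant of PADM matches this bound.

**3.** For fixed $q$, we obtain corresponding lower bounds of order $1/(k\ln^2n)$ for strongly convex objectives and $1/k$ for smooth convex objectives. The unrestricted rate is $1/k^2$ in both cases.

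**4.** Restoring one dual vector gives gap $4LR/(qk)$ at every step for Lipschitz objectives, before noise. The resulting method keeps exact feasibility and privacy amplification.

## 2 PRELIMINARIES AND RELATED WORKS

All norms on vectors are Euclidean, and $\mathbb B$ is the closed unit ball. We write $\operatorname{prox}_{\gamma f}(y)$ and $f^\gamma(y)$ for the minimizer and minimum value of $f(x)+\|x-y\|^2/(2\gamma)$. For convex $f$, the envelope $f^\gamma$ has the $1/\gamma$-Lipschitz gradient $(y-\operatorname{prox}_{\gamma f}(y))/\gamma$. If $f$ is also $L$-Lipschitz, then $f-\gamma L^2/2\leqslant f^\gamma\leqslant f$. From now on, $c$ and $C$ denote positive universal constants.

### 2.1 PRIVACY AMPLIFICATION BY ITERATION

Consider $w_k=T_k(w_{k-1})+\mathcal N(0,\sigma^2I)$ with non-expansive maps $T_k$. Replace one map $T_i$ by a non-expansive map within uniform distance $\Delta$ of it. Theorem 22 of Feldman et al. (2018) bounds the Rényi divergence between the two outputs:

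$$D_\alpha(w_n\|w_n')\leqslant\frac{\alpha\Delta^2}{2\sigma^2(n-i+1)}.\tag{3}$$

We use (3) only in Section 3.4. Elsewhere we study the cost of its hypothesis.

### 2.2 LOWER BOUNDS FOR SPLITTING AND GRADIENT METHODS

The closest result is that of Woodworth & Srebro (2016), building on Arjevani & Shamir (2015). With $t$ proximal calls to two Lipschitz components, the optimal gap is $\Theta(LR/t)$, or $\Theta(L^2/(\varrho t^2))$ under $\varrho$-strong convexity. To our knowledge, nothing stronger was known for general non-expansive methods.

Stronger limitations are known when the form of the update is prescribed. Davis & Yin (2016) show that the last iterate of Douglas–Rachford splitting can converge essentially as slowly as $1/\sqrt k$. Ryu (2020) characterizes exact splittings that combine one call to each resolvent linearly and use no extra variable. Tsai et al. (2026), Ma & Chen (2026) and Jung et al. (2026) limit the acceleration of gradient descent by stepsize schedules. Attia & Koren (2021) show that Nesterov's method is unstable. Our bounds prescribe no form for the update.

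Other lower bounds restrict the number of bits of memory (Marsden et al., 2022) or require a private oracle (Menart & Nikolov, 2025). We allow unlimited precision and exact oracles.

Our hard function uses the alternating chain and random rotation of Woodworth & Srebro (2016). It adds a confining term in the spirit of the wall function of Bubeck et al. (2019). The new ingredient is a bound on how much conditional variance a non-expansive map can move along the chain. The upper bounds combine known tools: the proximal average (Yu, 2013), partial inverses (Spingarn, 1983), Douglas–Rachford splitting (Lions & Mercier, 1979), and the analysis of Halpern's iteration (Diakonikolas, 2020; Lieder, 2021).

## 3 METHODOLOGY

### 3.1 NON-EXPANSIVE METHODS

All users hold the same loss $F$. Thus $\mu=0$ in Condition 1 of the PADM paper, as its Theorem 3.7 assumes, and sampling error plays no role. The function $g$ and the class parameters are fully known. We consider three classes.

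- **Lipschitz class.** $F$ and $g$ are convex and $L$-Lipschitz, and $\Phi=F+g$ has a minimizer in $R\mathbb B$. A call chooses any $y$ and $\gamma>0$ and returns $F(y)$ and $\operatorname{prox}_{\gamma F}(y)$.
- **Strongly convex class.** $\Phi=F+g+\frac\varrho2\|\cdot\|^2$, with $F,g$ convex and $L$-Lipschitz. Calls are as above.
- **Smooth class.** $\Phi=F$ is convex, has an $H$-Lipschitz gradient, and has a minimizer in $R\mathbb B$. A call returns $F(y)$ and $\nabla F(y)$.

**Definition 1** (Non-expansive Method)**.** A *$q$-call non-expansive method* has states $w_k=(u_k,\zeta_k)\in\mathbb R^m\times\mathbb R^l$, with $w_0=0$ and $w_k=T_k(w_{k-1})$. Each $T_k$ is computed by a Borel procedure that makes at most $q$ adaptive calls. The procedure may depend on $k$, the horizon, $g$ and a random seed shared by all steps. For every instance and seed, $T_k$ is non-expansive on $\mathbb R^{m+l}$. The method is *dual-free* if $l=0$.

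Additive noise with any data-independent law is part of the seed. Hence private PADM, with any penalty schedule and Gaussian or Laplace noise, is a dual-free one-call method.

**Definition 2** (Gap and Slack)**.** The gap at step $k$ is $G_k=\Phi(u_k)-\Phi_*$, where $\Phi_*=\min\Phi$. In the Lipschitz class, the slack is

$$s_k=\frac{(\Phi(u_k)-\Phi(0))_+}{L}+\|\zeta_k\|.$$

### 3.2 SLACK-UTILITY TRADEOFF

**Theorem 3.1** (Lower bound)**.** *Let $n,q\geqslant1$ and $R/\sqrt n\leqslant S\leqslant R$, and let $m\geqslant C(nq)^{10}$ be even. Suppose a $q$-call non-expansive method satisfies $\frac1n\sum_{k=1}^n\mathbb Es_k^2\leqslant S^2$ on every instance of the Lipschitz class. Then on some instance*

$$\mathbb EG_n\geqslant c\,\frac{LR^2}{qnS}.$$

*The public function can be taken to be $L$ times the norm of the last $m/2$ coordinates.*

In particular, a dual-free method that never exceeds its initial objective has final gap $\Omega(LR/(q\sqrt n))$.

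Appendices A.1–A.4 contain the proof. Here is the idea for $L=R=1$. The loss hides orthonormal vectors $v_1,\dots,v_N$, and each call reveals at most one more of them. A gap much below $S/N$ requires a component of constant size along $v_N$. A point of slack $S$ has norm $O(S)$ orthogonally to $v_N$.

Let $V_k(j)$ be the variance of $w_k$ that remains once $v_1,\dots,v_j$ are known. Comparing $w_{k-1}$ with its conditional mean, non-expansiveness gives $V_k(j+q)\leqslant V_{k-1}(j)$ up to a negligible error. Variance therefore advances at most $q$ levels per step. The intermediate levels hold only $O(S^2)$ of it at any time, and a constant amount must cross all $N$ levels. This forces $N=O(qnS^2)$.

For the matching upper bound, we return a dual variable to (2). Spingarn's operator is

$$J(u,\zeta)=\Big(\frac{\hat x+\hat y}2,\ \zeta-\frac{\hat x-\hat y}2\Big),\qquad \hat x=\operatorname{prox}_{\gamma F}(u+\zeta),\quad \hat y=\operatorname{prox}_{\gamma g}(u-\zeta).\tag{4}$$

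PADM is this operator with $\zeta$ reset to zero after every step.

---

**Algorithm 1:** Anchored iteration with a dual variable

**Input:** Slack level $S$. Set $\gamma=S/L$ and $z_0=(0,0)$.

1. For $k=1,\dots,n$, user $k$ computes $z_t=\frac t{t+1}J(z_{t-1})$ for $t=q(k-1)+1,\dots,qk$.
2. That user passes on $(u_k,\zeta_k)=z_{qk}$.

**Output:** The feasible pair $x=y=u_n$.

---

**Theorem 3.2** (Upper bound)**.** *Let $0<S\leqslant R$. On the Lipschitz class in any dimension, Algorithm 1 is a $q$-call non-expansive method with*

$$s_k\leqslant S\quad\text{and}\quad G_k\leqslant\frac{4LR^2}{qkS}\qquad\text{for all }k\geqslant1.$$

*For each horizon $n$, there is also a dual-free $q$-call non-expansive method with $s_k\leqslant S$ for all $k\leqslant n$ and $G_n\leqslant4LR^2/(qnS)$.*

See Appendix A.5. The second statement shows that overshoot can replace the dual variable when only the last iterate matters.

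### 3.3 DUAL-FREE METHODS AT EVERY STEP

PADM is intended for an unknown number of participants, so every iterate should be accurate. Theorem 3.1 does not directly settle this case, since early iterates may have large slack. A chain with several scales does.

**Theorem 3.3.** *Let $n\geqslant2$ and $q\geqslant1$, and let $m\geqslant C(nq)^{10}$ be even. For each of the three classes and every dual-free $q$-call non-expansive method on it, there are an instance and a step $k\in[\sqrt n,n]$ with*

$$(\mathbb EG_k^2)^{1/2}\geqslant c\cdot\begin{cases}LR/(q\sqrt k)&\text{in the Lipschitz class},\\ L^2/(\varrho q^2k\ln^2n)&\text{in the strongly convex class},\\ HR^2/(q^2k)&\text{in the smooth class}.\end{cases}$$

Appendix A.6 gives the proof. Gradient descent with step $1/H$ is non-expansive and has $G_k\leqslant HR^2/(2k)$, so the third bound is sharp for fixed $q$. For the first two, we adapt the analysis of Yu (2013) to a growing penalty.

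**Proposition 3.1.** *The following dual-free one-call methods are non-expansive and satisfy the stated bounds for every $k\geqslant1$.*

*(a) In the Lipschitz class, $u_k=\Pi_{R\mathbb B}\,\mathcal T_{\gamma_k}(u_{k-1})$ with $\gamma_k=R/(L\sqrt k)$ has $G_k\leqslant6LR/\sqrt k$.*

*(b) In the strongly convex class, $u_k=\mathcal T_{\gamma_k}(u_{k-1})/(1+\varrho\gamma_k/2)$ with $\gamma_k=4/(\varrho k)$ has $G_k\leqslant16L^2/(\varrho k)$.*

See Appendix A.7.

### 3.4 PRIVACY AMPLIFICATION WITH THE DUAL VARIABLE

**Proposition 3.2.** *Suppose each user runs Algorithm 1 on an average of $\nu$ convex $L$-Lipschitz record losses, and then adds $\mathcal N(0,\sigma^2I_{2m})$ to the state. For every $\alpha>1$, the final state is*

$$\Big(\alpha,\ \frac{\alpha q^2S^2}{\nu^2\sigma^2(n-i+1)}\Big)\text{-Rényi differentially private}$$

*for each record of user $i$. If every user's average equals $F$, the instance is in the Lipschitz class, and $S\leqslant R$, then*

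$$(\mathbb EG_k^2)^{1/2}\leqslant \frac{4LR^2}{qkS}+2L\sigma\sqrt{2mk}.$$

Appendix A.8 gives the proof. With the privacy level and all other parameters fixed, the noise term vanishes as $\nu\to\infty$, while the lower bounds are unaffected. For small $\nu$, the noise term can dominate.

## 4 COMPARISONS

Table 1 lists the orders of the gap for one call per step. The unrestricted rates are those of Woodworth & Srebro (2016, Table 1).

Table 1: Dimension-free rates for $q=1$. The last two columns concern guarantees at every step.

| Class | Unrestricted | Dual-free non-expansive: lower bound | Dual-free non-expansive: upper bound |
|---|---|---|---|
| Lipschitz | $LR/k$ | $LR/\sqrt k$ | $LR/\sqrt k$ |
| Strongly convex | $L^2/(\varrho k^2)$ | $L^2/(\varrho k\ln^2k)$ | $L^2/(\varrho k)$ |
| Smooth | $HR^2/k^2$ | $HR^2/k$ | $HR^2/k$ |

None of the three requirements can be dropped from Theorem 3.3. Theorem 3.2 with $S=R$ beats the Lipschitz bound if either a dual variable or inaccurate intermediate iterates are allowed. Gradient descent with long, expansive steps beats the smooth bound at every step (Zhang et al., 2025).

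## 5 CONCLUSIONS AND FUTURE WORKS

With a growing penalty and a projection, PADM has the best dimension-free order of accuracy at every step among dual-free non-expansive methods for Lipschitz objectives with boundedly many calls per user. That order is quadratically slower than what one dual vector allows.

These bounds concern optimization error. They do not determine the privacy term of the privacy-utility tradeoff, and they leave low dimensions and non-Euclidean norms open. For Theorem 3.3, we do not know whether the dependence on $q$ is sharp, whether the factor $\ln^2n$ is needed, or whether the mean can replace the root mean square in the two nonsmooth classes.

## REFERENCES

Anonymous. Privacy amplification by iteration with projected alternating direction method. Manuscript, n.d.

Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

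A. Attia and T. Koren. Algorithmic instabilities of accelerated gradient descent. *NeurIPS*, 2021.

K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford. Complexity of highly parallel non-smooth convex optimization. *NeurIPS*, 2019.

T-H. H. Chan, H. Xie, and M. Zhao. Privacy amplification by iteration for ADMM with (strongly) convex objective functions. *AAAI*, 2024.

E. Cyffers, A. Bellet, and D. Basu. From noisy fixed-point iterations to private ADMM for centralized and federated learning. *ICML*, 2023.

D. Davis and W. Yin. Convergence rate analysis of several splitting schemes. In *Splitting Methods in Communication, Imaging, Science, and Engineering*, 2016.

J. Diakonikolas. Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities. *COLT*, 2020.

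V. Feldman, I. Mironov, K. Talwar, and A. Thakurta. Privacy amplification by iteration. *FOCS*, 2018.

M. Jung, H. Cho, and C. Yun. Stronger lower bounds for (non-)anytime acceleration of gradient descent. arXiv:2609.04032, 2026.

F. Lieder. On the convergence rate of the Halpern-iteration. *Optimization Letters*, 2021.

P.-L. Lions and B. Mercier. Splitting algorithms for the sum of two nonlinear operators. *SIAM Journal on Numerical Analysis*, 1979.

J. Ma and Y. Chen. A lower bound for stepsize-based acceleration of gradient descent. arXiv:2608.10418, 2026.

A. Marsden, V. Sharan, A. Sidford, and G. Valiant. Efficient convex optimization requires superlinear memory. *COLT*, 2022.

M. Menart and A. Nikolov. On the gradient complexity of private optimization with private oracles. arXiv:2511.13999, 2025.

E. K. Ryu. Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting. *Mathematical Programming*, 2020.

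J. E. Spingarn. Partial inverse of a monotone operator. *Applied Mathematics and Optimization*, 1983.

C.-E. Tsai, I. Fatkhullin, L. Zhang, and N. He. Lower bounds for anytime acceleration of gradient descent. arXiv:2607.02053, 2026.

B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

Y. Yu. Better approximation and faster algorithm using the proximal average. *NeurIPS*, 2013.

Z. Zhang, J. D. Lee, S. S. Du, and Y. Chen. Anytime acceleration of gradient descent. *COLT*, 2025.

# A APPENDIX

## A.1 THE HARD FUNCTIONS

A *schedule* consists of integers $1\leqslant k_0\leqslant k_1\leqslant\dots\leqslant k_P=n$, positive integers $M_1,\dots,M_P$, and positive numbers $\pi_1,\dots,\pi_P$ such that

$$\sum_p\pi_p\leqslant\frac1{32},\qquad\sum_p\frac{M_p\pi_p}{k_p}\leqslant2.\tag{5}$$

Put $I_p=\{k_{p-1}+1,\dots,k_p\}$, $j_0=qk_0$, $j_p=j_{p-1}+qM_p$ and $N=j_P+1$. Define positive heights by

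$$h_i^2=\frac1{qk_0}\ \ (i\leqslant j_0),\qquad h_i^2=\frac{\pi_p}{qk_p}\ \ (j_{p-1}<i\leqslant j_p),\qquad h_N=1.$$

Then $\|h\|\leqslant2$. Define $\varepsilon>0$, $\Lambda$ and $\delta$ by

$$\varepsilon^{-2}=\sum_ih_i^{-2}=1+q^2\Big(k_0^2+\sum_p\frac{M_pk_p}{\pi_p}\Big),\qquad\Lambda=1000\max\{n,1/\varepsilon\},\qquad\delta=\Lambda^{-3}.\tag{6}$$

We have $\varepsilon\leqslant h_i\leqslant1$. Cauchy–Schwarz gives $N\leqslant2/\varepsilon\leqslant\Lambda$, so $N\delta\leqslant\Lambda^{-2}\leqslant\varepsilon/1000$.

Let $d\geqslant\Lambda^{10}$, and let $v_1,\dots,v_N$ be a uniformly random orthonormal frame in $\mathbb R^d$, independent of the seed. Write $\mathcal F_j$ for the sigma-algebra generated by $v_1,\dots,v_j$. Define

$$\ell_1(x)=\Big(1-\frac{\langle v_1,x\rangle}{h_1}\Big)_+,\qquad\ell_i(x)=\max\Big\{\frac{\langle v_{i-1},x\rangle}{h_{i-1}}-\frac{\langle v_i,x\rangle}{h_i},\ \frac{2\delta}\varepsilon\|x\|\Big\}\quad(2\leqslant i\leqslant N),$$

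$$\varphi_1=\varepsilon\sum_{i\text{ odd}}\ell_i,\qquad\varphi_2=\varepsilon\sum_{i\text{ even}}\ell_i,\qquad\varphi=\varphi_1+\varphi_2.$$

We also use a box, a rounded version of it, and one of its vertices:

$$Q=\Big\{\sum_it_iv_i:0\leqslant t_i\leqslant h_i\Big\},\qquad K=\sum_ih_i\operatorname{conv}(\{v_i\}\cup\delta\mathbb B),\qquad x^\circ=\sum_ih_iv_i.$$

They satisfy $Q\subseteq2\mathbb B$ and $Q\subseteq K\subseteq Q+N\delta\mathbb B$.

**Lemma 1.** *The functions $\varphi_1,\varphi_2$ are nonnegative, convex and $2$-Lipschitz. Moreover,*

$$\varphi(0)=\varepsilon,\qquad\varphi(x^\circ)\leqslant\varepsilon/16,\qquad\varphi(x)\geqslant\varepsilon(1-\langle v_N,x\rangle).$$

*Proof.* Nonnegativity and convexity are clear. Among indices of one parity, the gradients of the nonconstant affine pieces are pairwise orthogonal, and their squared norms sum to at most $\varepsilon^{-2}$. Hence every subgradient of $\varphi_1$ or $\varphi_2$ has norm at most $1+2N\delta\leqslant2$. Substitution gives $\varphi(0)=\varepsilon$ and $\varphi(x^\circ)\leqslant4N\delta$. The last inequality follows by telescoping the affine pieces. $\square$

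## A.2 WHAT A CALL REVEALS

A *probe* chooses two points $y_1,y_2\in\mathbb R^d$ and finitely many functions

$$\psi=\gamma\varphi_\iota+\lambda\operatorname{dist}(\cdot,K),\qquad\iota\in\{1,2\},\quad\gamma,\lambda\geqslant0.$$

For each of them, it returns $\operatorname{prox}_\psi(y_\iota)$ and the values of $\psi$ at $y_\iota$ and at that proximal point.

For $0\leqslant j\leqslant N$ with $j\equiv\iota\pmod2$, we define truncations that depend only on $v_1,\dots,v_j$. In $\varphi_\iota^{[j]}$, each $\ell_i$ with $i>j$ is replaced by $2\delta\|x\|/\varepsilon$. In $K^{[j]}$, each summand with $i>j$ is replaced by $h_i\delta\mathbb B$. These define $\psi^{[j]}$.

**Lemma 2.** *Let $j\equiv\iota\pmod2$ and $W=\operatorname{span}(y,v_1,\dots,v_j)$. If $\|\Pi_Wv_i\|\leqslant\delta$ for all $i>j$, then $\psi=\psi^{[j]}$ on $W$, and $\operatorname{prox}_\psi(y)=\operatorname{prox}_{\psi^{[j]}}(y)\in W$.*

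*Proof.* The reflection $2\Pi_W-I$ fixes $y$ and preserves $\varphi_\iota^{[j]}$ and $K^{[j]}$. By uniqueness, $\hat x=\operatorname{prox}_{\psi^{[j]}}(y)$ lies in $W$. At any point of $W$, the subdifferentials of $\varphi_\iota^{[j]}$ and $\operatorname{dist}(\cdot,K^{[j]})$ are convex and invariant under this reflection. Thus $\Pi_W$ maps each into itself.

If $i>j$ has parity $\iota$, then $i-1>j$, so $\ell_i(x)=2\delta\|x\|/\varepsilon$ on $W$. Hence $\varphi_\iota^{[j]}\leqslant\varphi_\iota$, with equality on $W$. At points of $W$, every subgradient of the former is therefore a subgradient of the latter.

The support function of $K$ is $\sigma_K(s)=\sum_ih_i\max\{\langle v_i,s\rangle,\delta\|s\|\}$. It satisfies $\sigma_K\geqslant\sigma_{K^{[j]}}$, with equality on $W$. Recall that

$$\operatorname{dist}(x,K)=\max_{\|s\|\leqslant1}\{\langle s,x\rangle-\sigma_K(s)\},$$

and that the maximizers are exactly the subgradients at $x$. For $x\in W$, the problem for $K^{[j]}$ has a maximizer in $W$. Every such maximizer also solves the problem for $K$, with the same value. This proves $\psi=\psi^{[j]}$ on $W$.

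Finally, write $y-\hat x=\gamma s'+\lambda s$, where $s'$ and $s$ are subgradients of the two truncated terms at $\hat x$. Applying $\Pi_W$, we may take $s',s\in W$. Both are then subgradients of the untruncated terms, so $\hat x=\operatorname{prox}_\psi(y)$. $\square$

Call an event *negligible* if its probability is at most $e^{-2\Lambda^3}$. Given $\mathcal F_j$, each $v_i$ with $i>j$ is uniform on the unit sphere orthogonal to $v_1,\dots,v_j$. So for every $\mathcal F_j$-measurable $Y$, the spherical cap bound (Ball, 1997, Lemma 2.2) gives

$$\mathbb P\big(|\langle Y,v_i\rangle|>\delta\|Y\|\big)\leqslant2e^{-(d-N)\delta^2/2}\leqslant2e^{-\Lambda^4/4}.\tag{7}$$

**Lemma 3.** *Suppose a deterministic procedure receives an $\mathcal F_j$-measurable input and makes at most $t\leqslant N-j$ probes. Outside a negligible event, its output equals an $\mathcal F_{j+t}$-measurable vector.*

*Proof.* Simulate the procedure. In probe $r$, answer the questions about $y_\iota$ using the truncation at the level $j'\in\{j+r-1,j+r\}$ that has parity $\iota$. By induction, the simulated questions are $\mathcal F_{j+r-1}$-measurable and the answers are $\mathcal F_{j+r}$-measurable.

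Apply (7) to the component of $y_\iota$ orthogonal to $v_1,\dots,v_{j'}$. The hypothesis of Lemma 2 then holds at every simulated probe, except with probability $4N^2e^{-\Lambda^4/4}\leqslant e^{-2\Lambda^3}$. When it holds throughout, the simulated and true runs coincide. $\square$

## A.3 THE BOTTLENECK

Identify $\mathbb R^d$ with the first factor of a state space $\mathbb R^d\times\mathbb R^{d'}$.

**Proposition A.1.** *Let $w_0=0$ and $w_k=T_k(w_{k-1})$, where each $T_k$ uses at most $q$ probes and is non-expansive for every frame and seed. Put $D_k=\operatorname{dist}(w_k,Q)$. Suppose*

$$\mathbb ED_k^2\leqslant\Lambda\quad(k_0\leqslant k\leqslant n),\qquad\sum_p\frac1{M_p}\sum_{k\in I_p}\mathbb ED_k^2\leqslant\frac1{128}.\tag{8}$$

*Then $\mathbb P(\langle v_N,w_n\rangle<1/2)\geqslant1/2$.*

*Proof.* Suppose the conclusion fails.

**Step 1: conditioning.** Consider the event

$$\langle v_N,w_n\rangle\geqslant\frac12,\qquad\max_{k_0\leqslant k\leqslant n}\|w_k\|\leqslant\Lambda,\qquad\sum_p\frac1{M_p}\sum_{k\in I_p}D_k^2\leqslant\frac1{32}.\tag{9}$$

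By Markov's inequality, its probability is at least $\frac12-\frac{n\Lambda}{(\Lambda-2)^2}-\frac14>\frac1{10}$. Fix a seed for which its probability over the frame exceeds $1/10$.

Write the point of $Q$ nearest to $w_k$ as $\sum_it_{k,i}v_i$, and round each $t_{k,i}$ down to a multiple $\theta_{k,i}$ of $\delta$. The array $\theta$ has at most $(2/\delta)^{nN}$ possible values. Hence there is an event of probability at least $\frac1{10}(\delta/2)^{nN}\geqslant e^{-\Lambda^3}$ on which (9) holds and $\theta$ is constant.

Let $\mathbb P'$ be the law of the frame conditioned on this event. Negligible events have $\mathbb P'$-probability at most $e^{-\Lambda^3}\leqslant\delta^2$. Under $\mathbb P'$,

$$w_k=\sum_i\theta_{k,i}v_i+r_k,\qquad\|r_k\|\leqslant D_k+N\delta,\tag{10}$$

with deterministic coefficients $0\leqslant\theta_{k,i}\leqslant h_i$.

Write $\|X\|_{L^2}^2=\mathbb E'\|X\|^2$ and $E_jX=\mathbb E'[X\mid\mathcal F_j]$. For $k\geqslant k_0$, define

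$$V_k(j)=\|w_k-E_jw_k\|_{L^2}^2.$$

This quantity is nonincreasing in $j$.

For $i>j$, choose a version of $Y=E_jv_i$ with $\|Y\|\leqslant1$ everywhere. By (7),

$$\|Y\|_{L^2}^2=\mathbb E'\langle Y,v_i\rangle\leqslant\delta\|Y\|_{L^2}+\delta^2.$$

It follows that

$$\|E_jv_i\|_{L^2}\leqslant2\delta\qquad(i>j).\tag{11}$$

**Step 2: variance advances at most $q$ levels per step.** Put $\eta=4\Lambda^2\delta^2$. We claim that

$$V_{k_0}(j_0)\leqslant\eta,\qquad V_k(j+q)\leqslant V_{k-1}(j)+\eta\quad(k>k_0,\ j+q\leqslant N).\tag{12}$$

Let $\bar w=E_jw_{k-1}$, viewed as a Borel function of $v_1,\dots,v_j$. By Lemma 3, $T_k(\bar w)$ equals an $\mathcal F_{j+q}$-measurable vector $Y$ outside a negligible event. Let $\bar Y$ be the projection of $Y$ onto $\Lambda\mathbb B$. Outside that event,

$$\|w_k-\bar Y\|\leqslant\|T_k(w_{k-1})-T_k(\bar w)\|\leqslant\|w_{k-1}-\bar w\|.$$

On that event, $\|w_k-\bar Y\|\leqslant2\Lambda$. Since $V_k(j+q)\leqslant\|w_k-\bar Y\|_{L^2}^2$, the second claim follows. For the first, apply Lemma 3 to the first $k_0$ steps together, which make at most $j_0$ probes, and project in the same way.

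**Step 3: each segment holds little variance.** The operator $\Gamma_p=E_{j_p}-E_{j_{p-1}}$ is an orthogonal projection in $L^2(\mathbb P')$, and

$$V_k(j_{p-1})-V_k(j_p)=\|\Gamma_pw_k\|_{L^2}^2.$$

Apply $\Gamma_p$ to (10). It annihilates the terms with $i\leqslant j_{p-1}$. The sum of the terms with $j_{p-1}<i\leqslant j_p$ has squared norm at most $M_p\pi_p/k_p$. By (11), each later term contributes at most $2\delta$ in norm. Therefore

$$\|\Gamma_pw_k\|_{L^2}\leqslant\sqrt{M_p\pi_p/k_p}+\|D_k\|_{L^2}+3N\delta,$$

and so

$$V_k(j_{p-1})-V_k(j_p)\leqslant\frac{3M_p\pi_p}{k_p}+3\mathbb E'D_k^2+27N^2\delta^2.\tag{13}$$

**Step 4: little variance reaches the end.** Fix $p$ and let

$$U_k=\frac1{M_p}\sum_{a=0}^{M_p-1}V_k(j_{p-1}+aq).$$

For $k\in I_p$, shifting the index by one and using (12) gives

$$U_k\leqslant U_{k-1}+\eta+\frac{V_k(j_{p-1})-V_k(j_p)}{M_p}.$$

Also $V_k(j_p)\leqslant U_k\leqslant V_k(j_{p-1})$. Sum over $I_p$, using (13) and $|I_p|\leqslant k_p$:

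$$V_{k_p}(j_p)\leqslant V_{k_{p-1}}(j_{p-1})+3\pi_p+\frac3{M_p}\sum_{k\in I_p}\mathbb E'D_k^2+|I_p|(\eta+27N^2\delta^2).$$

Now sum over $p$. By (5), (9) and (12),

$$V_n(N-1)\leqslant\tfrac3{32}+\tfrac3{32}+31(n+1)\Lambda^{-4}<0.2.$$

On the other hand, (9) and (11) give

$$V_n(N-1)^{1/2}\geqslant\mathbb E'\langle w_n-E_{N-1}w_n,v_N\rangle=\mathbb E'\langle w_n,v_N-E_{N-1}v_N\rangle\geqslant\tfrac12-2\Lambda\delta>0.49.$$

Since $0.49^2>0.2$, this is a contradiction. $\square$

## A.4 PROOF OF THEOREM 3.1

Rescaling space and function values, assume $L=6$ and $R=3$. Let $d=m/2$, write $u=(x,\xi)$, and set

$$f_1=\varphi_1+\operatorname{dist}(\cdot,K),\qquad f_2=\varphi_2,\qquad F(u)=f_1(x+\xi)+f_2(x-\xi),\qquad g(u)=6\|\xi\|.\tag{14}$$

The functions $f_1$ and $f_2$ are $3$- and $2$-Lipschitz, so $F$ is $\sqrt{26}$-Lipschitz. In the coordinates $x\pm\xi$, the map $\operatorname{prox}_{\gamma F}$ splits into $\operatorname{prox}_{2\gamma f_1}$ and $\operatorname{prox}_{2\gamma f_2}$. Thus one probe answers one call. Moreover,

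$$\Phi(u)\geqslant\varphi(x)+\operatorname{dist}(x,K)+\|\xi\|,\qquad\Phi(0)=\varepsilon,\qquad\Phi(x^\circ,0)\leqslant\varepsilon/16.\tag{15}$$

Hence $\Phi$ has a minimizer, of norm at most $2+N\delta+\varepsilon/16\leqslant3$, and the instance is in the Lipschitz class. Inequality (15) also gives

$$D_k\leqslant\Phi(u_k)+N\delta+\|\zeta_k\|\leqslant6s_k+2\varepsilon.\tag{16}$$

Let $C_1=128\cdot80$, and choose

$$P=1,\qquad k_0=1,\qquad M_1=\lceil C_1nS^2\rceil,\qquad\pi_1=1/(9C_1).$$

Since $3/\sqrt n\leqslant S\leqslant3$, we have $M_1\leqslant2C_1nS^2$, and (5) holds. By (6), $c/(qnS)\leqslant\varepsilon\leqslant1/\sqrt n\leqslant S$. In particular $\Lambda=O(nq)$, so the assumption on $m$ ensures $d\geqslant\Lambda^{10}$.

By (16), $\sum_k\mathbb ED_k^2\leqslant72nS^2+8nS^2=80nS^2$. This is at most $720n\leqslant\Lambda$ and at most $M_1/128$, so (8) holds. With probability at least $1/2$, Proposition A.1 gives $\langle v_N,w_n\rangle<1/2$. In that case $G_n\geqslant\varepsilon/4$, by (15) and Lemma 1. Thus $\mathbb EG_n\geqslant\varepsilon/8$, and some frame attains at least this average. $\square$

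## A.5 PROOF OF THEOREM 3.2

The following is the standard potential inequality for Halpern's iteration.

**Lemma 4.** *Let $J$ be non-expansive, $z_0=0$, $z_{t+1}=\frac{t+1}{t+2}Jz_t$ and $r_t=z_t-Jz_t$. Then $\langle r_t,Jz_t\rangle\leqslant-\frac{t+2}2\|r_t\|^2$.*

*Proof.* Non-expansiveness gives $\langle r_{t+1}-r_t,z_{t+1}-z_t\rangle\geqslant\frac12\|r_{t+1}-r_t\|^2$. We have

$$z_{t+1}-z_t=-\frac{z_{t+1}}{t+1}-r_t=-\frac{z_t+(t+1)r_t}{t+2}.$$

Pair the first expression with $r_{t+1}$ and the second with $r_t$. For $\omega_t=\frac t2\|r_t\|^2+\langle r_t,z_t\rangle$, this yields $\omega_{t+1}/(t+1)\leqslant\omega_t/(t+2)$. Since $\omega_0=0$, every $\omega_t$ is nonpositive, which is the claim. $\square$

**Algorithm 1.** In (4), write $\hat x=u+\zeta-\gamma a$ and $\hat y=u-\zeta-\gamma b$, where $a\in\partial F(\hat x)$ and $b\in\partial g(\hat y)$. In the coordinates $u\pm\zeta$, the map $2J-I$ applies $2\operatorname{prox}_{\gamma F}-I$ and $2\operatorname{prox}_{\gamma g}-I$ and swaps the results. So $2J-I$, $J$ and each user's map are non-expansive.

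For $z=z_t=(u,\zeta)$, put $Jz=(u^+,\zeta^+)$ and $r=z-Jz=(r',r'')$. Then

$$r'=\tfrac\gamma2(a+b),\qquad\zeta^+=\tfrac\gamma2(a-b),\qquad\hat x=u^++r'',\qquad\hat y=u^+-r''.$$

Also $\|u-\hat x\|+\|u-\hat y\|\leqslant2\|r\|$. For every $\bar u$, convexity and Lemma 4 give

$$\begin{aligned}\Phi(u)-\Phi(\bar u)&\leqslant\langle a,\hat x-\bar u\rangle+\langle b,\hat y-\bar u\rangle+2L\|r\|\\&=\frac2\gamma\big(\langle r,Jz\rangle-\langle r',\bar u\rangle\big)+2L\|r\|\\&\leqslant\frac{2(\|\bar u\|+\gamma L)\|r\|-(t+2)\|r\|^2}\gamma\leqslant\frac{(\|\bar u\|+\gamma L)^2}{\gamma(t+2)}.\end{aligned}$$

Take $t=qk$ and recall that $\gamma L=S\leqslant R$. Choosing $\bar u$ to be a minimizer proves the gap bound. Choosing $\bar u=0$ bounds the first term of the slack by $S/(t+2)$. The formula for $\zeta^+$ bounds the second by $tS/(t+1)$. Their sum is at most $S$.

**The dual-free method.** Let $\gamma=S/(3L)$. Run the iteration of Lemma 4 on $\mathbb R^m$ with the non-expansive Douglas–Rachford operator

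$$Jz=z+\hat x-\hat y,\qquad\hat y=\operatorname{prox}_{\gamma g}(z),\qquad\hat x=\operatorname{prox}_{\gamma F}(2\hat y-z).$$

Set $u_k=z_{qk}$ for $k<n$, and $u_n=\operatorname{prox}_{\gamma g}(z_{qn})$.

Write $\hat y=z-\gamma b$ and $\hat x=2\hat y-z-\gamma a$. Then $r=z-Jz=\hat y-\hat x=\gamma(a+b)$ and $Jz=\hat x+\gamma b$. At $z=z_t$, the same argument gives

$$\Phi(\hat y)-\Phi(\bar u)\leqslant\frac1\gamma\langle r,Jz-\bar u\rangle+L\|r\|\leqslant\frac{(\|\bar u\|+\gamma L)^2}{2\gamma(t+2)}.$$

Choosing a minimizer gives $G_n\leqslant8LR^2/(3qnS)$. Choosing $\bar u=0$ and using $\Phi(z)\leqslant\Phi(\hat y)+2\gamma L^2$ gives $s_k\leqslant9\gamma L/4\leqslant S$. $\square$

## A.6 PROOF OF THEOREM 3.3

Set

$$P=\lceil\log_{16}\sqrt n\,\rceil,\qquad\tau_p=16^{P-p},\qquad k_0=\lceil\sqrt n\,\rceil,\qquad k_p=\lceil n/\tau_p\rceil\quad(1\leqslant p\leqslant P).$$

For $p\geqslant1$ we have $\tau_p<\sqrt n$ and $k_p\leqslant2n/\tau_p$, and every $k\in I_p$ exceeds $n/(16\tau_p)$. Hence

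$$\sum_{k\in I_p}\frac1k\leqslant32,\qquad\sum_{k\in I_p}\frac1{k^2}\leqslant\frac{512\tau_p}n.\tag{17}$$

We use two schedules. Both satisfy (5), and (6) gives the last column.

| Class | $M_p$ | $\pi_p$ | Range of $1/\varepsilon$ |
|---|---|---|---|
| Lipschitz or smooth | $\tau_p^{1/2}$ | $\tau_p^{-1/4}/1024$ | $[32q\sqrt n,\ 65q\sqrt n]$ |
| Strongly convex | $\tau_p$ | $1/(1024P)$ | $[32qP\sqrt n,\ 46qP\sqrt n]$ |

In both, $\Lambda=O(nq)$ and $2n\varepsilon^2\leqslant1/512$. In the first, $\sum_p1/M_p\leqslant2$.

Let $e_k^2=\mathbb EG_k^2$, averaged over the frame and seed. In each case below, $\langle v_N,w_n\rangle<1/2$ implies $G_n\geqslant\varepsilon/4$. So by Proposition A.1, condition (8) forces $e_n\geqslant\varepsilon/8$. We suppose that the claimed bound fails for every frame and every $k_0\leqslant k\leqslant n$, and deduce both (8) and $e_n<\varepsilon/8$. Here $\kappa$ denotes a constant that can be made as small as needed by decreasing $c$.

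**Lipschitz class.** Use (14) with $L=6$ and $R=3$. By (15) and (16), $D_k\leqslant G_k+\varepsilon$. The supposition gives $e_k\leqslant\kappa/(q\sqrt k)$. Therefore $\mathbb ED_k^2\leqslant2\kappa^2/k+2\varepsilon^2$, and the sum in (8) is at most $128\kappa^2+1/512$. Also $e_n\leqslant65\kappa\varepsilon$. For small $\kappa$, this is the required contradiction.

**Strongly convex class.** Rescale so that $L=6$ and $\varrho=\varepsilon/16$, and use (14). The first inequality in (15) still holds, and $\Phi_*\leqslant\varepsilon/16+2\varrho\leqslant\varepsilon/4$. Again $D_k\leqslant G_k+\varepsilon$. Since $P=O(\ln n)$, the supposition gives

$$e_k\leqslant\frac\kappa{\varepsilon q^2P^2k}\leqslant\frac{46\kappa\sqrt n}{qPk}.$$

In particular $e_k\leqslant46\kappa$. By (17), the sum in (8) is at most $1024\cdot46^2\kappa^2+1/512$. Also $e_n\leqslant46^2\kappa\varepsilon$, so small $\kappa$ gives a contradiction.

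**Smooth class.** Take $d=m$, $\gamma=\varepsilon/64$, and

$$F=\varphi_1^\gamma+\varphi_2^\gamma+\frac1{2\gamma}\operatorname{dist}(\cdot,K)^2.$$

This function is convex with $H=3/\gamma$. One probe gives its value and gradient, because $\Pi_K(y)$ is the proximal point of $\lambda\operatorname{dist}(\cdot,K)$ at $y$ for $\lambda=\|y\|$.

Lemma 1 gives $F\geqslant\varphi-4\gamma=\varphi-\varepsilon/16$ and $\Phi_*\leqslant\varepsilon/16$. Both envelopes are nonnegative, so

$$\operatorname{dist}(x,Q)^2\leqslant4\gamma F(x)+2N^2\delta^2\leqslant\varepsilon\,(F(x)-\Phi_*)+\varepsilon^2.$$

Thus a minimizer exists in $3\mathbb B$, and we may rescale to $R=3$ and $H=192/\varepsilon$.

The supposition gives $e_k\leqslant\kappa/(\varepsilon q^2k)$. Then $\mathbb ED_k^2\leqslant\kappa/k+\varepsilon^2$, and the sum in (8) is at most $64\kappa+1/512$. Also $e_n\leqslant65^2\kappa\varepsilon$. Small $\kappa$ again gives a contradiction. $\square$

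## A.7 PROOF OF PROPOSITION 3.1

Both updates are compositions of non-expansive maps. In (a), let $\chi$ be the indicator of $R\mathbb B$ and set $\varrho=0$. In (b), let $\chi=\frac\varrho2\|\cdot\|^2$. Put

$$\Psi_\gamma=F^\gamma+g^\gamma+\gamma L^2+\chi.$$

On the domain of $\chi$, we have $\Phi\leqslant\Psi_\gamma\leqslant\Phi+\gamma L^2$. Moreover, $\Psi_\gamma$ is nondecreasing in $\gamma$, because

$$F^\gamma(u)+\frac{\gamma L^2}2=\max_{\|s\|\leqslant L}\Big\{\langle s,u\rangle-F^*(s)+\frac\gamma2(L^2-\|s\|^2)\Big\},$$

and likewise for $g$.

Each update is a proximal gradient step of size $\gamma_k/2$ on $\Psi_{\gamma_k}$, whose smooth part has a $2/\gamma_k$-Lipschitz gradient. Hence, for every $\bar u$,

$$\Psi_{\gamma_k}(u_k)\leqslant\Psi_{\gamma_k}(\bar u)+\frac{\|u_{k-1}-\bar u\|^2}{\gamma_k}-\Big(\frac1{\gamma_k}+\frac\varrho2\Big)\|u_k-\bar u\|^2.$$

Let $a_k=\Psi_{\gamma_k}(u_k)-\Phi_*\geqslant G_k$. Choosing $\bar u=u_{k-1}$ shows that $a_k$ is nonincreasing. Choosing a minimizer $u_*$ in the domain of $\chi$, and writing $\Delta_k=\|u_k-u_*\|^2$, gives

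$$a_k\leqslant\gamma_kL^2+\frac{\Delta_{k-1}}{\gamma_k}-\Big(\frac1{\gamma_k}+\frac\varrho2\Big)\Delta_k.$$

In (a), $\Delta_k\leqslant4R^2$, and summation gives $ka_k\leqslant2LR\sqrt k+4R^2/\gamma_k=6LR\sqrt k$.

In (b), multiply by $k+1$ before summing. The distance terms telescope, and $\Delta_0\leqslant4L^2/\varrho^2$. Thus $\frac{k(k+3)}2a_k\leqslant(8k+2)L^2/\varrho$, which implies the claim. $\square$

## A.8 PROOF OF PROPOSITION 3.2

Replacing one record changes a user's loss by a $2L/\nu$-Lipschitz function. Adding the strong convexity inequalities at the two proximal points shows that $\hat x$ moves by at most $2\gamma L/\nu$. By (4), $J$ then moves by at most $\sqrt2S/\nu$. Non-expansiveness bounds the change over $q$ inner steps by $\Delta=\sqrt2qS/\nu$, and (3) gives the privacy claim.

Let $\tilde w_k$ and $w_k$ be the noisy and noiseless states. The noise is centered and independent of the past, so

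$$\mathbb E\|\tilde w_k-w_k\|^2\leqslant\mathbb E\|\tilde w_{k-1}-w_{k-1}\|^2+2m\sigma^2.$$

Hence $\mathbb E\|\tilde w_k-w_k\|^2\leqslant2mk\sigma^2$. Since $\Phi$ is $2L$-Lipschitz, Theorem 3.2 gives the utility claim. $\square$
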